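# Sharp cost of fast $L^p$ partial null controls for abstract fractional systems with a source term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear Caputo system ${}^CD^\alpha_tx=Ax+Bu+f$, $0<\alpha<1$, where $A$ generates a bounded $C_0$-semigroup, $B$ is bounded, and the state and control spaces are reflexive. Controls belong to $L^p$ and sources to $L^r$, with $1/\alpha<p,r<\infty$. Null controllability theorems for semilinear fractional inclusions assume that, at one fixed time, the state of this system can be brought to zero for every initial value and every source. We prove that the assumption then holds at every time $\tau>0$, and that it imposes a universal bound on the control cost $K(\tau)$. If $p<r$, then
$$\limsup_{\tau\to0}\frac{\log K(\tau)}{\log^3(1/\tau)}\le\frac{\alpha^2}{3\pi^2(1-\alpha)}\Big(\frac1p-\frac1r\Big),$$
and the constant cannot be lowered. If $p=r$, then $\log K(\tau)\le C\log^2(1/\tau)$ for small $\tau$, and this order is attained. For $p\le r$ we also determine, apart from a borderline case, which changes of the fractional order and of the exponents always preserve the assumption.

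## 1. Introduction

Equations with a fractional time derivative describe relaxation and transport in media with memory [8]. Memory changes what a control can achieve. Lü and Zuazua [11] showed that a Caputo system cannot be controlled to rest, even in dimension one. One therefore asks only that the state vanish at the final time.

Let $X\ne\{0\}$ and $U$ be complex reflexive Banach spaces, let $A$ generate a bounded $C_0$-semigroup $\{T(t)\}_{t\ge0}$ on $X$, and let $B\in\mathcal L(U,X)$. We consider
$${}^CD^\alpha_tx(t)=Ax(t)+Bu(t)+f(t),\quad 0<t<\tau,\qquad x(0)=x_0,\tag{1.1}$$
with $u\in L^p(0,\tau;U)$ and $f\in L^r(0,\tau;X)$. The mild solution is
$$x(t)=\mathcal S_\alpha(t)x_0+\int_0^t\mathcal P_\alpha(t-s)\big(Bu(s)+f(s)\big)\,ds,$$
where
$$\mathcal S_\alpha(t)=\int_0^\infty M_\alpha(s)T(t^\alpha s)\,ds,\qquad \mathcal P_\alpha(t)=\alpha t^{\alpha-1}\int_0^\infty sM_\alpha(s)T(t^\alpha s)\,ds.\tag{1.2}$$
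Here $M_\alpha$ is the Wright probability density, whose $n$-th moment is $n!/\Gamma(\alpha n+1)$.

**Definition 1.1.** A triple $(\alpha,p,r)$ is *admissible* if $0<\alpha<1$, $1/\alpha<p<\infty$ and $1/\alpha<r\le\infty$. By convention, $r=\infty$ stands for the system *without source*, that is, $f=0$. We put
$$\delta(\alpha,p,r)=\frac1\alpha\max\Big\{\frac1p-\frac1r,\,0\Big\}\in[0,1).$$

**Definition 1.2.** System (1.1) is *partially null controllable at time $\tau$* if for all $x_0$ and $f$ some control $u$ gives $x(\tau)=0$. The *cost* $K(\tau)$ is the least $K$ for which $u$ can always be chosen with $\|u\|_{L^p}\le K(\|x_0\|+\|f\|_{L^r})$. If there is no such $K$, then $K(\tau)=\infty$.

Dauer and Mahmudov [4] used this property of the linear system as the hypothesis for a semilinear result of order one. Borah, Hazarika and Singh [2] used it for fractional equations in Hilbert spaces. With $r=2$ and general $p$, it is Hypothesis (U) of Kumbhakar, Deeksha and Pandey [10], and $K$ is the best bound for the minimal-norm control constructed there. In these works the time and the order are fixed. We ask what the hypothesis itself implies. Does it depend on the time or on the order, and how expensive can fast controls be once it holds?

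For $\alpha=1$ the answers vary from system to system. In finite dimension the $L^p$ cost grows like a power of $1/\tau$ [16]. For the heat equation controlled from a non-dense open set it is at least $e^{c/\tau}$ [13], and wave equations have minimal control times. For $\alpha<1$, finite-dimensional controllability is given by the Kalman condition [12], which involves neither time nor order. In infinite dimension, Pandolfi [14] found an obstruction for diffusion with memory. Chorfi, Et-tahri and Maniar [3] recently gave a semigroup criterion for the failure of partial null controllability by $L^\infty$ controls, for self-adjoint generators with compact resolvent. It covers the heat equation controlled from a non-dense region. They also gave an explicit null control for $B=I$. We know of no earlier bound on the cost, or comparison of times or orders, valid for a general pair $(A,B)$.

Suppose that $(\alpha,p,r)$ is admissible and that (1.1) is partially null controllable at one time. If $r=\infty$, suppose this for an interval of times. We prove the following.

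1. The system is partially null controllable at every time, and its reachable space does not depend on the time (Theorem 4.4).
2. For small $\tau$, the cost is at most $\exp\big((c_*+o(1))\log^3(1/\tau)\big)$ if $p<r$, with an explicit $c_*$. It is at most $\exp(C\log^2(1/\tau))$ if $p\ge r$ (Theorem 4.4).
3. Controllability passes to every admissible $(\beta,q,r_1)$ with $q\le r_1$ and
$$\delta(\beta,q,r_1)>\delta(\alpha,p,r)\max\Big\{1,\frac{1-\beta}{1-\alpha}\Big\}.$$
Without sources, this reads $\beta q<\alpha p$ and $\beta(1-\beta)q<\alpha(1-\alpha)p$. For $p=r$ the hypothesis depends on neither $\alpha$ nor $p$ (Theorem 4.5).
4. The constant $c_*$ is optimal, and so is the order $\log^2$ when $p=r$. The transfer in item 3 can fail whenever the opposite strict inequality holds (Theorems 5.2 and 5.3).

For bounded analytic semigroups we obtain better constants, which are again optimal. We do not decide the case of equality in item 3 when $\delta(\alpha,p,r)>0$.

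The remaining sections are as follows.

- Section 2 collects preliminaries and states the hypotheses.
- Section 3 derives a resolvent estimate from controllability.
- Section 4 proves the results on time, cost and order.
- Section 5 applies them to diagonal systems and proves optimality.
- Section 6 is an appendix on the Green function of a strip.

## 2. Preliminaries

Adjoints are Banach adjoints, $p'$ is the exponent conjugate to $p$, and $R(z)=(z-A)^{-1}$. Positive constants $c,C$ may change from line to line and never depend on $\xi\in X^*$. We write
$$\Sigma_\gamma(\rho)=\{z\neq0:|\arg z|\le\gamma,\ |z|\ge\rho\},\qquad\Sigma_\gamma=\Sigma_\gamma(0),\qquad|\xi|_m=\|(R(2)^m)^*\xi\|.$$

If $G$ is holomorphic with values in a Banach space, then $\log\|G\|$ is subharmonic. We use the maximum principle for bounded holomorphic functions, in which finitely many boundary points may be ignored. We also use the two-constants theorem [15] in the following form. Let $v$ be subharmonic on a disc or a strip, with $v(w)\le C(1+|w|)$. Then $v$ is majorized by the Poisson integral of any step function that majorizes its boundary values.

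### 2.1. Basic facts from fractional calculus

For $0<\beta<1$ and $\operatorname{Re}\mu>0$ one has [1, 18]
$$\int_0^\infty e^{-\mu t}\mathcal S_\beta(t)\,dt=\mu^{\beta-1}R(\mu^\beta),\qquad\int_0^\infty e^{-\mu t}\mathcal P_\beta(t)\,dt=R(\mu^\beta).\tag{2.1}$$
We set $\mathcal P_1=T$.

**Lemma 2.1.** *For $0<\beta<1$, the map $t\mapsto(2-A)\mathcal S_\beta(t)$ is real analytic from $(0,\infty)$ to $\mathcal L(X)$, with norm at most $C(1+t^{-\beta})$. Moreover,*
$$\|\mathcal S_\beta(t)^*\xi\|\le C(1+t^{-\beta})|\xi|_1,\qquad\|\mathcal P_\beta(t)^*\xi\|\le C(1+t^{-2})|\xi|_2.\tag{2.2}$$

*Proof.* Let $\beta\pi/2<\gamma<\min\{\beta\pi,\pi/2\}$ and $\rho>0$. Inverting (2.1) and substituting $z=\mu^\beta$ gives
$$\mathcal S_\beta(t)=\frac1{2\pi i\beta}\int_{\partial\Sigma_\gamma(\rho)}e^{tz^{1/\beta}}R(z)\,dz,\qquad\mathcal P_\beta(t)=\frac1{2\pi i\beta}\int_{\partial\Sigma_\gamma(\rho)}e^{tz^{1/\beta}}z^{1/\beta-1}R(z)\,dz.\tag{2.3}$$
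Since $AR(z)=zR(z)-I$ is bounded on the contour, analyticity follows. The scalar function $e^{tz^{1/\beta}}z^{1/\beta-1}$ has integral zero, so applying $A$ to the second formula multiplies its integrand by $z$. The choice $\rho=t^{-\beta}$ now gives $\|A^j\mathcal S_\beta(t)\|\le Ct^{-j\beta}$ for $j=0,1$, and $\|A^j\mathcal P_\beta(t)\|\le Ct^{(1-j)\beta-1}$ for $j=0,1,2$. Finally, write $\mathcal S_\beta=R(2)(2-A)\mathcal S_\beta$ and $\mathcal P_\beta=R(2)^2(2-A)^2\mathcal P_\beta$, and take adjoints. ∎

### 2.2. Partial null controllability

As in [10], define
$$\mathcal W_\tau u=\int_0^\tau\mathcal P_\alpha(\tau-s)Bu(s)\,ds,\qquad\mathcal Z_\tau(x_0,f)=\mathcal S_\alpha(\tau)x_0+\int_0^\tau\mathcal P_\alpha(\tau-s)f(s)\,ds.$$
Partial null controllability at time $\tau$ means $\operatorname{Im}\mathcal Z_\tau\subset\operatorname{Im}\mathcal W_\tau$. The next lemma is a standard consequence of the closed graph and Hahn–Banach theorems; see [17].

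**Lemma 2.2.** *Let $Y_1,Y_2$ be Banach spaces with $Y_1$ reflexive, and let $W\in\mathcal L(Y_1,X)$, $G\in\mathcal L(Y_2,X)$. Then $\operatorname{Im}G\subset\operatorname{Im}W$ if and only if $\|G^*\xi\|\le K\|W^*\xi\|$ for some $K$ and all $\xi\in X^*$. The inequality holds with a given $K$ exactly when every $Gy$ equals some $Wu$ with $\|u\|\le K\|y\|$.*

Thus $K(\tau)$ is the best constant in $\|\mathcal Z_\tau^*\xi\|\le K\|\mathcal W_\tau^*\xi\|$, where
$$\|\mathcal W_\tau^*\xi\|=\|B^*\mathcal P_\alpha(\cdot)^*\xi\|_{L^{p'}(0,\tau)},\qquad\|\mathcal Z_\tau^*\xi\|=\max\big\{\|\mathcal S_\alpha(\tau)^*\xi\|,\ \|\mathcal P_\alpha(\cdot)^*\xi\|_{L^{r'}(0,\tau)}\big\}.$$
The last entry is omitted if $r=\infty$. Note that $\|\mathcal W_\tau^*\xi\|$ is nondecreasing in $\tau$.

### 2.3. Hypotheses

Fix $\omega\in[\pi/2,\pi]$.

- **(T)** $A$ generates a bounded $C_0$-semigroup. For each $\phi<\omega$, the resolvent exists on $\Sigma_\phi$ and satisfies $\|R(z)\|\le C_\phi/|z|$ there.
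- **(U$_{\alpha,p,r}$)** The triple $(\alpha,p,r)$ is admissible. If $r<\infty$, system (1.1) is partially null controllable at some time $\nu>0$. If $r=\infty$, it is so at every time in some interval $[\nu_0,\nu]$ with $0<\nu_0<\nu$.

Every bounded semigroup satisfies (T) with $\omega=\pi/2$, which is the case stated in the introduction. Larger values of $\omega$ correspond to bounded analytic semigroups, and $\omega=\pi$ is allowed for self-adjoint $A\le0$. Hypothesis (T) is assumed throughout.

### 2.4. The observed resolvent

For $\xi\in X^*$, $0<\gamma<\pi/2$ and integers $j\ge0$, put
$$F_\xi(z)=B^*R(z)^*\xi,\qquad n_j(\xi)=\|R(2^{j+1})^*\xi\|,\qquad o_j(\xi)=\sup_{\Sigma_\gamma(2^j)}\|F_\xi\|.$$
For $0\le b<1$ and $1\le\theta\le\infty$, define continuous seminorms on $X^*$ by
$$N_{b,\theta}(\xi)=\|(2^{jb}n_j(\xi))_j\|_{\ell^\theta},\qquad O^\gamma_{b,\theta}(\xi)=\|(2^{jb}o_j(\xi))_j\|_{\ell^\theta}.$$
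The seminorm $O^\gamma_{b,\infty}(\xi)$ is equivalent to $\sup_{\Sigma_\gamma(1)}|z|^b\|F_\xi(z)\|$.

Let $\phi<\omega$, $z\in\Sigma_\phi$ and $t>0$. The identity $R(z)=R(t)(t-A)R(z)$ gives $\|R(z)^*\xi\|\le C(1+t/|z|)\|R(t)^*\xi\|$. Consequently,
$$\|R(z)^*\xi\|\le Cn_j(\xi)\ \text{ on }\Sigma_\phi(2^j),\qquad\|z(1+z)^{b-1}F_\xi(z)\|\le CN_{b,\infty}(\xi)\ \text{ on }\Sigma_\phi.\tag{2.4}$$
In particular $N_{0,\infty}(\xi)\le C|\xi|_1$. Also $|\xi|_1=n_0(\xi)\le N_{b,\theta}(\xi)$.

**Lemma 2.3.** *Let $0<\beta\le1$, $1/\beta<q<\infty$, $a=1/(\beta q)$ and $y(t)=\|B^*\mathcal P_\beta(t)^*\xi\|$.*

*(i) If $\beta<1$ and $\beta\pi/2<\gamma<\pi/2$, then for each $\tau>0$,*
$$\|y\|_{L^{q'}(0,\tau)}\le C_\tau O^\gamma_{a,q'}(\xi),\qquad\|\mathcal P_\beta(\cdot)^*\xi\|_{L^{q'}(0,\tau)}\le C_\tau N_{a,q'}(\xi).$$

*(ii) Let $0<\gamma<\beta\pi/2$ and $m\in\{1,2\}$, with $m=1$ if $\beta=1$. For $0<\tau\le1\le\mu$ and $z\in\Sigma_\gamma(\mu^\beta)$,*
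$$\|F_\xi(z)\|\le\int_0^\tau e^{-c\mu t}y(t)\,dt+C\tau^{-2}e^{-c\mu\tau}|\xi|_m,\tag{2.5}$$
*with $c,C$ independent of $\tau,\mu,z$. Moreover, $O^\gamma_{a,q'}(\xi)\le C\|y\|_{L^{q'}(0,\tau)}+C_\tau|\xi|_1$.*

*Proof.* Put $\mu_j=2^{j/\beta}$, so that $\mu_j^{1/q}=2^{ja}$. For $\varepsilon>0$, the kernel $(\mu_jt)^\varepsilon e^{-c\mu_jt}$ has bounded sum in $j$ and bounded integral against $dt/t$. By Schur's test it acts boundedly between $\ell^{q'}$ and $L^{q'}(dt/t)$, in both directions.

(i) We may decrease $\gamma$ so that $\gamma<\beta\pi$. Take $\rho=1$ in (2.3) and split the contour dyadically. For $t\le\tau$ this gives $y(t)\le C_\tau\sum_j\mu_je^{-c\mu_jt}o_j$, that is,
$$t^{1/q'}y(t)\le C_\tau\sum_j(\mu_jt)^{1/q'}e^{-c\mu_jt}\,2^{ja}o_j.$$
The first estimate follows. The second is the case $B=I$, by (2.4).

(ii) We have $\operatorname{Re}z^{1/\beta}\ge c\mu$. Express $R(z)$ by (2.1) and split the integral at $\tau$. If $\beta<1$, estimate the tail by (2.2), and use $|\xi|_2\le C|\xi|_1$ when $m=1$. If $\beta=1$, the tail is $e^{-z\tau}R(z)T(\tau)$, and (2.4) applies. This proves (2.5). Hence
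$$2^{ja}o_j\le\int_0^\tau(\mu_jt)^{1/q}e^{-c\mu_jt}\,t^{1/q'}y(t)\,\frac{dt}t+C\tau^{-2}2^{ja}e^{-c\mu_j\tau}|\xi|_1,$$
and Schur's test gives the last assertion. ∎

## 3. Resolvent Estimate

For $0<\gamma<\pi/2$ and $0\le d<1$, consider the following property of $(A,B)$. It mentions neither a time nor an order.

- **(R$_{\gamma,d}$)** For every $b\in(0,1-d)$ and $\theta\in[1,\infty]$ there is $C$ such that $N_{b,\theta}(\xi)\le C\,O^\gamma_{b+d,\theta}(\xi)$ for all $\xi\in X^*$.

We first describe how rational functions of $A$ act on $F_\xi$. For $t>0$ let $\Delta_t=\{z:|z-t|<\frac t2\sin\gamma\}$. Its closure lies in $\Sigma_\gamma(t/2)$.

**Lemma 3.1.** *Let $\gamma\le\phi<\omega$, let $h$ be a polynomial in $1/(t-z)$, and put $\eta=h(A)^*\xi$. Let $H$ be the maximum of $\|hF_\xi\|$ on the annulus $\frac t4\sin\gamma\le|z-t|\le\frac t2\sin\gamma$. Then, with $C$ depending only on $\gamma$,*
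$$\|F_\eta(z)-h(z)F_\xi(z)\|\le\frac{CHt}{t+|z|}\ \text{ on }\Sigma_\phi\setminus\Delta_t,\qquad\|F_\eta\|\le CH\ \text{ on }\Delta_t.$$

*Proof.* For $z\in\Sigma_\phi\setminus\Delta_t$,
$$h(A)R(z)=h(z)R(z)+\frac1{2\pi i}\oint_{|\zeta-t|=\frac t4\sin\gamma}\frac{h(\zeta)R(\zeta)}{\zeta-z}\,d\zeta.$$
For constant $h$ the integral vanishes. For $h(z)=1/(t-z)$ this is the resolvent identity, and higher powers follow by differentiating in $t$ with the contour fixed. Since $|\zeta-z|\ge c(t+|z|)$, the first bound follows. It gives $\|F_\eta\|\le CH$ on $\partial\Delta_t$, and $F_\eta$ is holomorphic in $\Delta_t$. ∎

The next lemma reduces (R$_{\gamma,d}$) to a single inequality. Its reconstruction formula belongs to the resolvent description of interpolation spaces [9]. Testing an inequality on frequency-localized vectors is also the device used in [6] for the Hautus test.

**Lemma 3.2.** *Suppose that $N_{b_0,\infty}\le C\,O^\gamma_{b_0+d,1}$ on $X^*$ for some $b_0,d\ge0$ with $0<b_0+d<1$. Then (R$_{\gamma,d}$) holds.*

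*Proof.* Put $a=b_0+d$. For $t\ge2$ let $h_t(z)=t(2-z)(t-z)^{-2}$ and $\eta_t=h_t(A)^*\xi$. If $|z|\ge1$ and $|z-t|\ge\frac t4\sin\gamma$, then $|h_t(z)|\le C\min\{|z|/t,\,t/|z|\}$. For $t\in[2^{i+1},2^{i+2}]$, Lemma 3.1 therefore gives
$$o_k(\eta_t)\le C\sum_{j\ge k}2^{-|i-j|}o_j(\xi)+C\min\{1,2^{i-k}\}\,o_i(\xi).$$
Multiply by $2^{ka}$ and sum over $k$. Since $0<a<1$, we get $O^\gamma_{a,1}(\eta_t)\le C\sum_j2^{-|i-j|}2^{ja}o_j(\xi)$.

Let $v_i$ be the supremum of $\|R(t)^*\eta_t\|$ over $t\in[2^{i+1},2^{i+2}]$. Applying the assumption to $\eta_t$ yields, for $0<b<1-d$,
$$2^{ib}v_i\le C\sum_j2^{-(1-|b-b_0|)|i-j|}\,2^{j(b+d)}o_j(\xi).\tag{3.1}$$

The function $G(t)=(t-2)R(t)$ satisfies $G(2)=0$, $G'(t)=(2-A)R(t)^2\to0$ as $t\to\infty$, and $G''(t)=-\frac2th_t(A)R(t)$. Integrating twice, we find for $s>2$ that
$$R(s)=2\int_2^\infty\frac{\min\{s,t\}-2}{s-2}\,h_t(A)R(t)\,\frac{dt}t.$$
The fraction is at most $\min\{1,t/s\}$. Taking $s=2^{k+1}$, and using continuity when $k=0$, we obtain
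$$2^{kb}n_k(\xi)\le C\sum_i2^{-\min\{b,1-b\}|k-i|}\,2^{ib}v_i.\tag{3.2}$$
As $|b-b_0|<1$, Young's inequality applied to (3.1) and (3.2) finishes the proof. ∎

**Theorem 3.3.** *Assume (T) and (U$_{\alpha,p,r}$), and put $\delta=\delta(\alpha,p,r)$. Then*
$$|\xi|_1\le C\|\mathcal W_\nu^*\xi\|.\tag{3.3}$$
*Moreover, for $0<\gamma<\pi/2$, property (R$_{\gamma,d}$) holds if*
$$\delta\max\Big\{1,\frac{\omega-\gamma}{\omega-\alpha\pi/2}\Big\}<d<1\qquad\text{or}\qquad d=\delta=0.$$

*Proof.* If $r<p$, then (U$_{\alpha,p,r}$) implies (U$_{\alpha,p,p}$). We may therefore assume $p\le r$. Put $b_0=1/(\alpha r)$, so that $b_0+\delta=1/(\alpha p)$.

***Step-(i):*** We show that $N_{b_0,\infty}(\xi)\le C\|\mathcal W_\nu^*\xi\|$, which contains (3.3).

Let $r<\infty$. Taking Laplace transforms and using (2.1), one checks that
$$\tau^\alpha v=\int_0^\tau\mathcal P_\alpha(\tau-s)\big(\Gamma(1+\alpha)v-s^\alpha Av\big)\,ds,\qquad v\in\mathcal D(A).$$
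For $t\ge2$, choose $\tau=\nu t^{-1/\alpha}$ and $v=R(t)v_0$ with $\|v_0\|\le1$. Then $\tau^{-\alpha}\|v\|+\|Av\|\le C$. Hence
$$\|R(t)^*\xi\|\le C\int_0^\tau\|\mathcal P_\alpha(s)^*\xi\|\,ds\le C\tau^{1/r}\|\mathcal Z_\nu^*\xi\|\le Ct^{-b_0}\|\mathcal W_\nu^*\xi\|.$$

Let $r=\infty$. Suppose that a continuous functional on $\mathcal L(X)$ vanishes at $(2-A)\mathcal S_\alpha(t)$ for all $t\in[\nu_0,\nu]$. By Lemma 2.1 it does so for all $t>0$. By (2.1) with $\mu^\alpha=2$, it then vanishes at $I$. Thus $I$ lies in the closed span of these operators, and some finite sum $Q=\sum_ic_i(2-A)\mathcal S_\alpha(t_i)$ with $t_i\in[\nu_0,\nu]$ is invertible. From $R(2)=\sum_ic_i\mathcal S_\alpha(t_i)Q^{-1}$ we get
$$N_{0,\infty}(\xi)\le C|\xi|_1\le C\sum_i\|\mathcal S_\alpha(t_i)^*\xi\|\le C\|\mathcal W_\nu^*\xi\|.$$

***Step-(ii):*** Let $\alpha\pi/2<\gamma_1<\pi/2$. Step-(i) and Lemma 2.3(i) give $N_{b_0,\infty}\le CO^{\gamma_1}_{b_0+\delta,1}$. By Lemma 3.2, (R$_{\gamma_1,\delta}$) holds. Increasing $d$ weakens (R$_{\gamma,d}$), so the theorem is proved for $\gamma>\alpha\pi/2$.

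***Step-(iii):*** Let $\gamma\le\alpha\pi/2$. Choose $\gamma_1\in(\alpha\pi/2,\pi/2)$ and $\phi\in(\gamma_1,\omega)$ with $d(\phi-\gamma_1)\ge\delta(\phi-\gamma)$. Fix $b\in(0,1-d)$, and write $N=N_{b,\infty}(\xi)$ and $O=O^\gamma_{b+d,\infty}(\xi)$. By Lemma 3.2 it suffices to show $N\le CO$. If $O=0$, then $F_\xi\equiv0$, and $N=0$ by Step-(ii). So assume $O>0$.

On the sector $\gamma\le\arg z\le\phi$, the function
$$\chi(z)=\frac d{\phi-\gamma}\big(\phi-\arg(1+z)\big)\log|1+z|$$
is harmonic, because $2\arg(1+z)\log|1+z|=\operatorname{Im}\log^2(1+z)$. It differs by a bounded amount from $d\,\frac{\phi-\arg z}{\phi-\gamma}\log(1+|z|)$. Therefore
$$v(z)=\log\|z(1+z)^{b-1}F_\xi(z)\|+\chi(z)$$
is subharmonic, and grows at most linearly in the strip variable $w=\log z$.

On the half-ray $\arg z=\gamma$, $|z|\ge1$, we have $v\le\log(CO)$. On the rest of the boundary, (2.4) gives $v\le\log(C(N+O))$. At a point with $|z|\ge1$ and $\gamma<\arg z\le\gamma_1$, the harmonic measure of the half-ray is at least half that of the whole ray. It is thus at least $\epsilon=\frac{\phi-\gamma_1}{2(\phi-\gamma)}$. At such a point $\chi(z)\ge\delta\log|z|-C$, and the two-constants theorem gives
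$$|z|^{b+\delta}\|F_\xi(z)\|\le CO^\epsilon(N+O)^{1-\epsilon}.$$

The same argument works in the conjugate sector, and on $\Sigma_\gamma(1)$ the bound is immediate because $\delta\le d$. Now (R$_{\gamma_1,\delta}$) yields $N+O\le CO^\epsilon(N+O)^{1-\epsilon}$. Since $N$ is finite, $N\le CO$. ∎

## 4. Partial Null Controllability in Small Time

We construct a rational multiplier, explain its purpose, and then prove the main results.

### 4.1. Construction of the multiplier

Fix $0<\gamma<\pi/2$, $0\le d<1$, $m\in\{1,2\}$, and a number $D$ such that
$$D>\frac d{\pi(\omega-\gamma)}\qquad\text{or}\qquad D=d=0.\tag{4.1}$$
Choose $\phi\in(\gamma,\omega)$, with $\pi D(\phi-\gamma)>d$ if $D>0$. We use the Blaschke factor $\mathfrak b$ of the strip $|\operatorname{Im}w|<\phi$, defined in the Appendix.

If $D>0$, put $s_k=\sqrt{2k/D}$ and $w_k=s_k+i(-1)^k\gamma$ for $k\ge1$, and take $L_0$ from Lemma 6.1(i). If $D=0$, there are no points $w_k$ and $L_0=0$. Given $L\ge1$ and an integer $k_*\ge1$, let $\Lambda$ be the list consisting of

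- the points $e^{w_k}$ with $s_k\le L+L_0$;
- the points $e^j$, $j=0,\dots,\lfloor L\rfloor$, each repeated $k_*$ times.

Let $J$ be the length of this list, and define
$$t=4e^{L+L_0},\qquad h(z)=(t-z)^{1-m}\prod_{\zeta\in\Lambda}\frac{\zeta-z}{t-z},\qquad\mathcal B(z)=\prod_{\zeta\in\Lambda}\mathfrak b(\log z,\log\zeta).$$
The functions $h$ and $\mathcal B$ have the same zeros in $\Sigma_\phi$, with the same multiplicities. On the rays $\arg z=\pm\phi$ we have $|\mathcal B|=1$. With constants independent of $L$ and $k_*$,
$$|\mathcal B(z)|\le Ce^{-ck_*}|z|^{-d}\qquad(z\in\Sigma_\gamma,\ 1\le|z|\le e^L),\tag{4.2}$$
$$|\mathcal B(z)|\ge C^{-J}\qquad(z\in\Sigma_\phi(t/2)),\tag{4.3}$$
$$|h(z)|\le C^J(t+|z|)^{1-m}\qquad\big(|z-t|\ge\tfrac t4\sin\gamma\big).\tag{4.4}$$

In (4.2), the first family contributes $C|z|^{-d}$ by Lemma 6.1(i). For $j=\lfloor\log|z|\rfloor$, each factor belonging to $e^j$ has modulus at most $e^{-c}$, by compactness. Inequality (4.3) follows from (6.1), since $|\zeta|\le t/4$ for $\zeta\in\Lambda$. Inequality (4.4) holds because $|t-z|\ge c(t+|z|)$ there.

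### 4.2. Idea and novelty of the proof

By (2.5), an observation on $(0,\tau)$ controls $F_\xi(z)$ only when $|z|$ is somewhat larger than $\tau^{-\alpha}$. The smaller frequencies must therefore be removed from (R$_{\gamma,d}$). Analytic continuation alone can cost an exponential factor, as the function $e^{-z}$ shows.

We instead apply (R$_{\gamma,d}$) to $\eta=h(A)^*\xi$. Up to a term involving only high frequencies, $F_\eta$ equals $hF_\xi$, which vanishes on $\Lambda$. These zeros make the low frequencies small enough to be absorbed. The price is the factor $\prod_\zeta t/|\zeta|$ needed to recover $\xi$ from $\eta$. Its logarithm is about $DL^3/6$.

Products with prescribed zeros are classical in the moment method [5] and in the interpolation approach to diagonal systems [7], where the zeros come from the eigenvalues. Here they are placed in the resolvent set, so no spectral decomposition of $A$ is needed.

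### 4.3. Main results

**Proposition 4.1.** *Assume (T) and (R$_{\gamma,d}$). Let $D$ satisfy (4.1), let $d<\kappa<1$, and let $m\in\{1,2\}$. There is $C$ such that, for all $L\ge1$ and $\xi\in X^*$,*
$$|\xi|_m\le\exp\Big(\frac D6L^3+CL^2\Big)\,\Theta,\qquad\Theta=\sup_{z\in\Sigma_\gamma(e^L)}|z|^{\kappa+1-m}\|F_\xi(z)\|.$$

*Proof.* Put $b=\kappa-d\in(0,1-d)$ and $\eta=h(A)^*\xi$. Until $k_*$ is chosen, constants are independent of $k_*$ and $L$.

***Step-(i):*** We estimate the high frequencies. By (4.4), the number $H$ of Lemma 3.1 is at most $C^Jt^{-\kappa}\Theta$. Since $t^{1-\kappa}/(t+|z|)\le(1+|z|)^{-\kappa}$, that lemma gives
$$\|F_\eta(z)-h(z)F_\xi(z)\|\le C^J(1+|z|)^{-\kappa}\Theta\qquad(z\in\Sigma_\phi\setminus\Delta_t).\tag{4.5}$$
Together with (4.4) and the bound on $\Delta_t$, this yields
$$|z|^\kappa\|F_\eta(z)\|\le C^J\Theta\qquad(z\in\Sigma_\gamma(e^L)).\tag{4.6}$$

***Step-(ii):*** We estimate the low frequencies. The function
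$$\Psi(z)=z(1+z)^{b-1}\frac{h(z)F_\xi(z)}{\mathcal B(z)}$$
has removable singularities at the points of $\Lambda$. It is bounded and continuous on $\Sigma_\phi\setminus\Delta_t$, and holomorphic in the interior.

On the rays $\arg z=\pm\phi$, (2.4) and (4.5) give $\|\Psi\|\le CN_{b,\infty}(\eta)+C^J\Theta$, because $b\le\kappa$. On $\partial\Delta_t$, (4.3) and the bound for $H$ give $\|\Psi\|\le C^J\Theta$. By the maximum principle, $\|\Psi\|\le CN_{b,\infty}(\eta)+C^J\Theta$ throughout. Using (4.2) and (4.5), we conclude that
$$|z|^\kappa\|F_\eta(z)\|\le Ce^{-ck_*}N_{b,\infty}(\eta)+C^J\Theta\qquad(z\in\Sigma_\gamma,\ 1\le|z|\le e^L).\tag{4.7}$$

***Step-(iii):*** Apply (R$_{\gamma,d}$) to $\eta$, with $\theta=\infty$. By (4.6) and (4.7),
$$N_{b,\infty}(\eta)\le Ce^{-ck_*}N_{b,\infty}(\eta)+C^J\Theta.$$
Fix $k_*$, independently of $L$, so that the first coefficient is at most $1/2$. Then $J\le CL^2$ and $|\eta|_1\le N_{b,\infty}(\eta)\le C^J\Theta$.

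***Step-(iv):*** We return to $\xi$. We have $R(2)^m=h(A)R(2)Q$, where
$$Q=\big((t-A)R(2)\big)^{m-1}\prod_{\zeta\in\Lambda}(t-A)R(\zeta),\qquad\|Q\|\le C^Jt\prod_{\zeta\in\Lambda}\frac t{|\zeta|}.$$
By Lemma 6.1(iii), the first family contributes at most $DL^3/6+CL^2$ to $\sum_\zeta\log(t/|\zeta|)$. The second contributes at most $CL^2$. The result follows from $|\xi|_m\le\|Q\|\,|\eta|_1$. ∎

**Proposition 4.2.** *Assume (T), (R$_{\gamma,d}$) and (4.1). Let $0<\beta\le1$, $\gamma<\beta\pi/2$ and $1/\beta<q<\infty$. Suppose either that $m=1$ and $d<1/(\beta q)$, or that $m=2$ and $\beta<1$. Then for all small $\tau>0$,*
$$|\xi|_m\le\exp\Big(\frac D6L_\tau^3+CL_\tau^2\Big)\|B^*\mathcal P_\beta(\cdot)^*\xi\|_{L^{q'}(0,\tau)},\qquad L_\tau=\beta\log\frac{\log^4(1/\tau)}\tau.$$

*Proof.* Put $a=1/(\beta q)$. Take $\kappa=a$ if $m=1$, and any $\kappa\in(d,1)$ if $m=2$. In both cases $\kappa+1-m\le a$. For $z\in\Sigma_\gamma(e^{L_\tau})$ and $\mu=|z|^{1/\beta}$, we have $|z|^a=\mu^{1/q}\le\mu$ and $\mu\tau\ge\log^4(1/\tau)$. By (2.5) and Hölder's inequality,
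$$\Theta\le C\|B^*\mathcal P_\beta(\cdot)^*\xi\|_{L^{q'}(0,\tau)}+C\tau^{-3}e^{-c\log^4(1/\tau)}|\xi|_m.$$
Insert this in Proposition 4.1 with $L=L_\tau$. Since $L_\tau\sim\beta\log(1/\tau)$, the coefficient of $|\xi|_m$ on the right tends to zero, and that term can be absorbed. ∎

The next proposition is a converse to Theorem 3.3.

**Proposition 4.3.** *Let $(\alpha,p,r)$ be admissible with $p\le r$, and put $\delta=\delta(\alpha,p,r)$. Assume (T) and (R$_{\gamma,d}$), where $\gamma<\alpha\pi/2$ and either $d<\delta$ or $d=\delta=0$. Then (U$_{\alpha,p,r}$) holds.*

*Proof.* Put $a=1/(\alpha p)$, so that $d<a$, and let $\tau$ be small. Proposition 4.2 gives $|\xi|_1\le C_\tau\|\mathcal W_\tau^*\xi\|$. By (2.2), the same bound holds for $\|\mathcal S_\alpha(\tau)^*\xi\|$.

If $r<\infty$, put $b=1/(\alpha r)$. Lemma 2.3 and (R$_{\gamma,d}$) give
$$\|\mathcal P_\alpha(\cdot)^*\xi\|_{L^{r'}(0,\tau)}\le C_\tau N_{b,r'}(\xi)\le C_\tau O^\gamma_{b+d,r'}(\xi)\le C_\tau O^\gamma_{a,p'}(\xi)\le C_\tau\big(\|\mathcal W_\tau^*\xi\|+|\xi|_1\big).$$
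The third inequality holds because either $b+d<a$, or $b+d=a$ and $p=r$. In all cases $\|\mathcal Z_\tau^*\xi\|\le C_\tau\|\mathcal W_\tau^*\xi\|$ for every small $\tau$, and Lemma 2.2 applies. ∎

**Theorem 4.4.** *Assume (T) and (U$_{\alpha,p,r}$).*

*(i) System (1.1) is partially null controllable at every time $\tau>0$, and $\operatorname{Im}\mathcal W_\tau$ does not depend on $\tau$.*

*(ii) If $p<r$, then*
$$\limsup_{\tau\to0}\frac{\log K(\tau)}{\log^3(1/\tau)}\le c_*:=\frac{\alpha^2}{3\pi(2\omega-\alpha\pi)}\Big(\frac1p-\frac1r\Big).$$

*(iii) If $p\ge r$, then $K(\tau)\le\exp(C\log^2(1/\tau))$ for all small $\tau$.*

*Proof.* Put $\delta=\delta(\alpha,p,r)$. Theorem 3.3 provides (R$_{\gamma,d}$) with $\gamma<\alpha\pi/2$ and with $(\gamma,d)$ as close to $(\alpha\pi/2,\delta)$ as we wish. If $\delta>0$, we can therefore satisfy (4.1) with any prescribed
$$D>\frac\delta{\pi(\omega-\alpha\pi/2)}.$$
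If $\delta=0$, we take $D=d=0$.

Fix $\nu_1\ge\nu$. For small $\tau$, (2.2) and Proposition 4.2 with $(\beta,q,m)=(\alpha,p,2)$ give
$$\|\mathcal W_{\nu_1}^*\xi\|\le\|\mathcal W_\tau^*\xi\|+C\tau^{-2}|\xi|_2\le\exp\Big(\frac D6L_\tau^3+CL_\tau^2\Big)\|\mathcal W_\tau^*\xi\|.\tag{4.8}$$
Since $\nu_1$ is arbitrary and $\|\mathcal W_\tau^*\xi\|$ is monotone in $\tau$, these seminorms are all equivalent. By Lemma 2.2, $\operatorname{Im}\mathcal W_\tau$ is independent of $\tau$.

For $0<\tau\le\nu_1$, use (2.2) to bound $\mathcal S_\alpha(\tau)^*\xi$, and also $\mathcal P_\alpha(t)^*\xi$ for $\nu\le t\le\nu_1$. With (3.3) and controllability at time $\nu$, we obtain
$$\|\mathcal Z_\tau^*\xi\|\le C\tau^{-\alpha}|\xi|_1+\|\mathcal Z_\nu^*\xi\|\le C\tau^{-\alpha}\|\mathcal W_\nu^*\xi\|.$$
This proves (i). Combined with (4.8), it gives $\log K(\tau)\le DL_\tau^3/6+CL_\tau^2$ for small $\tau$, where $L_\tau\sim\alpha\log(1/\tau)$. The choice $D=0$ gives (iii). Letting $D$ decrease to its lower bound gives (ii), because
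$$\frac{\alpha^3\delta}{6\pi(\omega-\alpha\pi/2)}=c_*.\tag{4.9}$$
∎

**Theorem 4.5.** *Assume (T) and (U$_{\alpha,p,r}$), and put $\delta=\delta(\alpha,p,r)$. Let $(\beta,q,r_1)$ be admissible with $q\le r_1$, and put $\delta_1=\delta(\beta,q,r_1)$. Then (U$_{\beta,q,r_1}$) holds if*
$$\delta_1>\delta\max\Big\{1,\frac{2\omega-\beta\pi}{2\omega-\alpha\pi}\Big\}\qquad\text{or}\qquad\delta_1=\delta=0.$$

*Proof.* Take $\gamma<\beta\pi/2$ close to $\beta\pi/2$. Theorem 3.3 gives (R$_{\gamma,d}$) with some $d<\delta_1$ in the first case, and with $d=0$ in the second. Now apply Proposition 4.3 to $(\beta,q,r_1)$. ∎

The hypothesis also has consequences for the equation of order one.

**Corollary 4.6.** *Assume (T) and (U$_{\alpha,p,r}$), put $\delta=\delta(\alpha,p,r)$, and let $1<q<\infty$ with $\delta<1/q$. For every $\tau>0$, each $x_0\in\mathcal D(A)$ can be steered to zero in time $\tau$ by the system $x'=Ax+Bu$, with $\|u\|_{L^q}\le K_1(\tau)\|(2-A)x_0\|$ and*
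$$\limsup_{\tau\to0}\frac{\log K_1(\tau)}{\log^3(1/\tau)}\le\frac\delta{3\pi(2\omega-\alpha\pi)}.$$

*Proof.* Theorem 3.3 gives (R$_{\gamma,d}$) for $\gamma=\alpha\pi/2$ and any $d\in(\delta,1/q)$. Apply Proposition 4.2 with $\beta=m=1$. Since $\|(R(2)T(\tau))^*\xi\|\le C|\xi|_1$, Lemma 2.2 gives the result for small $\tau$, on letting $d$ and $D$ decrease to their lower bounds. For larger times, extend the control by zero. ∎

## 5. Application

We apply the preceding results to diagonal systems and show that they are optimal. Let $X=\ell^2$ with basis $(e_k)_{k\ge1}$, identified with $X^*$ by the bilinear pairing. Let
$$Ae_k=\lambda_ke_k,\qquad\lambda_k=-e^{w_k},\qquad|\operatorname{Im}w_k|\le\pi-\omega,\qquad0<\operatorname{Re}w_1<\operatorname{Re}w_2<\dots\to\infty.$$
Then $|\arg\lambda_k|\ge\omega$, so (T) holds.

**Proposition 5.1.** *Let $0<\gamma<\pi/2$ and $0\le d<1$. Let $g$ be the Green function of the strip $|\operatorname{Im}w|<\pi-\gamma$, and put $G_k=\sum_{j\ne k}g(w_k,w_j)$. If*
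$$\sum_{2^i\le|\lambda_k|<2^{i+1}}\frac{e^{G_k}}{\|B^*e_k\|}\le C2^{id}\qquad(i\ge0),\tag{5.1}$$
*then (R$_{\gamma,d}$) holds.*

*Proof.* Fix $b\in(0,1-d)$ and put $\kappa=b+d$. Write $N=N_{b,\infty}(\xi)$ and $O=O^\gamma_{\kappa,\infty}(\xi)$. By Lemma 3.2 and density, it suffices to show $N\le CO$ for finitely supported $\xi$.

For such $\xi$ we have $F_\xi(z)=\sum_k\xi_kB^*e_k/(z-\lambda_k)$. The function
$$e^{\kappa w}F_\xi(-e^w)\prod_{j:\,\xi_j\ne0}\mathfrak b(w,w_j)$$
is bounded and holomorphic in the strip. On the boundary its norm is at most $O_0=\sup_{\Sigma_\gamma}|z|^\kappa\|F_\xi(z)\|$. Evaluate it at $w_k$, where the derivative of $\mathfrak b(\cdot,w_k)$ has modulus at least $1/4$. This gives
$$|\xi_k|\le4|\lambda_k|^{1-\kappa}\frac{e^{G_k}}{\|B^*e_k\|}\,O_0.$$
Since $|t-\lambda_k|\ge\max\{t,|\lambda_k|\}$ for $t>0$, condition (5.1) yields
$$n_j(\xi)\le CO_0\sum_i\frac{2^{i(1-b)}}{\max\{2^i,2^j\}}\le C2^{-jb}O_0.$$
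Hence $N\le CO_0$.

To bound $O_0$, fix $1<\rho<|\lambda_1|$. On the disc $|z|\le\rho$ we have $\|F_\xi\|\le C|\xi|_1\le CN$. On the arc of its boundary lying in $\Sigma_\gamma$ we have $\|F_\xi\|\le O$. The two-constants theorem gives $\|F_\xi\|\le CO^\epsilon(N+O)^{1-\epsilon}$ on $|z|\le1$, for some $\epsilon\in(0,1)$. Thus $N+O\le CO^\epsilon(N+O)^{1-\epsilon}$, and so $N\le CO$. ∎

**Theorem 5.2.** *Fix $\omega\in[\pi/2,\pi]$ and an admissible triple $(\alpha,p,r)$ with $p<r$. Put $\delta=\delta(\alpha,p,r)$. Among the diagonal systems with $U=\mathbb C$ that satisfy (T) and (U$_{\alpha,p,r}$), the following hold.*

*(i) For each $c<c_*$, there is one with $K(\tau)\ge\exp(c\log^3(1/\tau))$ for all small $\tau$.*

*(ii) If $(\beta,q,r_1)$ is admissible and $\delta_1=\delta(\beta,q,r_1)$ satisfies*
$$\delta_1<\delta\max\Big\{1,\frac{2\omega-\beta\pi}{2\omega-\alpha\pi}\Big\},$$
*then there is one for which (U$_{\beta,q,r_1}$) fails.*

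*Proof.* For $D,\sigma>0$, take
$$w_k=\sqrt{2k/D}+i(-1)^k(\pi-\omega),\qquad Bu=u\sum_k|\lambda_k|^{-\sigma}e_k.$$
The series converges in $\ell^2$, so $B$ is bounded.

***Step-(i):*** There are $O(i+1)$ eigenvalues with $2^i\le|\lambda_k|<2^{i+1}$. By Lemma 6.1(ii), condition (5.1) holds whenever $d>\sigma+\pi D(\omega-\gamma)$. Propositions 5.1 and 4.3 therefore give (U$_{\alpha,p,r}$) provided that
$$\sigma+\pi D(\omega-\alpha\pi/2)<\delta.\tag{5.2}$$

***Step-(ii):*** We show that the cost associated with any admissible triple $(\beta,q,r_1)$ satisfies
$$\liminf_{\tau\to0}\frac{\log K(\tau)}{\log^3(1/\tau)}\ge\frac{\beta^3D}6.\tag{5.3}$$
Suppose that $u$ steers $x_0=e_1$ to zero at a small time $\tau$, with $f=0$. In terms of the Mittag-Leffler functions $E_{\beta,\beta'}(z)=\sum_{n\ge0}z^n/\Gamma(\beta n+\beta')$, set
$$\Phi(\lambda)=\int_0^\tau t^{\beta-1}E_{\beta,\beta}(\lambda t^\beta)\,u(\tau-t)\,dt.$$
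This function is entire, and $|\Phi|\le C\|u\|_{L^q}$ on the disc of radius $\rho=\tau^{-\beta}$. The condition $x(\tau)=0$ gives $\Phi(\lambda_k)=0$ for $k\ge2$, and
$$|\Phi(\lambda_1)|=|\lambda_1|^\sigma|E_{\beta,1}(\lambda_1\tau^\beta)|\ge\tfrac12.$$
Divide $\Phi$ by the Blaschke factors of the disc. For $\rho\ge2|\lambda_1|$ we find
$$\frac12\le C\|u\|_{L^q}\prod_{k\ge2,\ |\lambda_k|<\rho}\frac{\rho|\lambda_1-\lambda_k|}{|\rho^2-\bar\lambda_k\lambda_1|}\le C\|u\|_{L^q}\prod_{k\ge2,\ |\lambda_k|<\rho}\frac{4|\lambda_k|}\rho.$$
By Lemma 6.1(iii), $\log\|u\|_{L^q}\ge\frac D6\log^3\rho-C\log^2\rho$. This proves (5.3).

***Step-(iii):*** For assertion (i), take $D$ slightly below $\delta/(\pi(\omega-\alpha\pi/2))$, and $\sigma$ so small that (5.2) holds. Then use (5.3) for $(\alpha,p,r)$, together with (4.9).

For assertion (ii), suppose first that $\delta_1<\delta\,\frac{2\omega-\beta\pi}{2\omega-\alpha\pi}$. Choose
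$$\frac{\delta_1}{\pi(\omega-\beta\pi/2)}<D<\frac\delta{\pi(\omega-\alpha\pi/2)},$$
and then $\sigma$ satisfying (5.2). If (U$_{\beta,q,r_1}$) held, Theorem 4.4 would contradict (5.3).

Suppose instead that $\delta_1<\delta$. Choose $\delta_1<d<\sigma<\delta$, and then $D$ satisfying (5.2). If (U$_{\beta,q,r_1}$) held, Theorem 3.3 would give (R$_{\gamma,d}$) with $\gamma=\beta\pi/2$. However, for $0<b<1-d$,
$$N_{b,\infty}(e_k)\ge c|\lambda_k|^{b-1},\qquad O^\gamma_{b+d,\infty}(e_k)\le C|\lambda_k|^{b+d-\sigma-1}.$$
Letting $k\to\infty$ gives a contradiction. ∎

**Theorem 5.3.** *There are a self-adjoint operator $A\le0$ and an orthogonal projection $B$ on $X=U=\ell^2$ with the following property. For every admissible $(\alpha,p,p)$, hypothesis (U$_{\alpha,p,p}$) holds, and there is $c>0$ such that $K(\tau)\ge\exp(c\log^2(1/\tau))$ for all small $\tau$.*

*Proof.* Take $w_k=k$ and $k_0=2^{12}$. For $n\ge0$, define $\psi_n\in\ell^2$ by
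$$\psi_n(k)=\exp\Big(-\frac{(k-nk_0)^2}{2k_0}\Big).$$
Then $A^n\psi_0=(-1)^ne^{k_0n^2/2}\psi_n$ and $\|\psi_n\|\le C$. Let $V$ be the closed span of the $\psi_n$, and let $B$ be the orthogonal projection onto $V^\perp$. Its matrix is real and symmetric, so $B^*=B$.

***Step-(i):*** Let $v=\sum c_n\psi_n$ be a finite sum, with $|c_{n_0}|=\max_n|c_n|=1$. Then $|v(k)|\le\sum_n\psi_n(k)\le2$ for all $k$. At the $64$ indices with $1\le k-n_0k_0\le64$, we have $\psi_{n_0}(k)\ge e^{-1/2}>0.6$ and $\sum_{n\ne n_0}\psi_n(k)<0.1$. Hence $|v(k)|\ge1/2$ there, and $\|v\|\ge4$.

It follows that $|v(k)|\le\|v\|/2$ for all $v\in V$ and all $k$. Therefore $\|Be_k\|\ge1/2$. By (6.1) the numbers $G_k$ are bounded, so (5.1) holds with $d=0$ for every $\gamma$. Propositions 5.1 and 4.3 give (U$_{\alpha,p,p}$).

***Step-(ii):*** Since $BA^j\psi_0=0$ for all $j\ge0$, Taylor's formula gives $\|BT(s)\psi_0\|\le s^n\|A^n\psi_0\|/n!$. By (1.2) and the moments of $M_\alpha$,
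$$\|B\mathcal P_\alpha(t)\psi_0\|\le C\,\frac{t^{\alpha n+\alpha-1}e^{k_0n^2/2}}{\Gamma(\alpha n+\alpha)}.$$
Thus $\|\mathcal W_\tau^*\psi_0\|\le C\tau^{\alpha n}e^{k_0n^2/2}$ for $\tau\le1$, uniformly in $n$. The choice $n=\lfloor\alpha k_0^{-1}\log(1/\tau)\rfloor$ yields
$$\|\mathcal W_\tau^*\psi_0\|\le C\exp\Big(-\frac{\alpha^2}{2k_0}\log^2\frac1\tau\Big).$$
On the other hand, $\|\mathcal Z_\tau^*\psi_0\|\ge\|\mathcal S_\alpha(\tau)\psi_0\|\to\|\psi_0\|$ as $\tau\to0$. The lower bound for $K(\tau)$ follows. ∎

## 6. Appendix

For the strip $|\operatorname{Im}w|<\ell$, put $E(w)=e^{\pi w/(2\ell)}$ and
$$\mathfrak b(w,w')=\frac{E(w)-E(w')}{E(w)+\overline{E(w')}},\qquad g(w,w')=-\log|\mathfrak b(w,w')|.$$
The map $E$ takes the strip conformally onto the right half-plane, so $g$ is the Green function of the strip. The function $\mathfrak b(\cdot,w')$ is unimodular on the boundary. Its only zero is $w'$, where its derivative has modulus at least $\pi/(4\ell)$. By the triangle inequality,
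$$0<g(w,w')\le g_0(\operatorname{Re}w-\operatorname{Re}w'),\qquad g_0(x)=\log\coth\frac{\pi|x|}{4\ell}.\tag{6.1}$$
The function $g_0$ is integrable, decreases in $|x|$, and decays exponentially.

Integrating $-\Delta g(\cdot,w')=2\pi\delta_{w'}$ along the strip gives $2\pi$ times the Dirichlet Green function of $-d^2/dy^2$ on $(-\ell,\ell)$. That is,
$$\int_{\mathbb R}g(iy,x+iy')\,dx=\pi\Big(\ell-|y-y'|-\frac{yy'}\ell\Big).$$
Consequently, for $|y|\le y_0<\ell$,
$$\int_{\mathbb R}\big[g(iy,x+iy_0)+g(iy,x-iy_0)\big]\,dx=2\pi(\ell-y_0).\tag{6.2}$$

**Lemma 6.1.** *Let $D>0$ and $0\le y_0<\ell$. For $k\ge1$ put $s_k=\sqrt{2k/D}$ and $w_k=s_k+i(-1)^ky_0$.*

*(i) If $d<\pi D(\ell-y_0)$, there are $L_0,C>0$ such that*
$$\sum_{s_k\le s+L_0}g(s+iy,w_k)\ge ds-C\qquad(s\ge0,\ |y|\le y_0).$$

*(ii) If $d>\pi D(\ell-y_0)$, then $\sum_{j\ne k}g(w_k,w_j)\le ds_k+C$ for all $k$.*

*(iii) $\sum_{s_k\le L}(L-s_k)=DL^3/6+O(L)$.*

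*Proof.* For a fixed interval $[x_1,x_2]$ and $s\to\infty$, the number of even $k$ with $s_k-s\in[x_1,x_2]$ is $\frac D2s(x_2-x_1)+O(1)$. The same holds for odd $k$. Fix $L_0>2$. Uniform continuity of $g$ on compact sets away from its pole gives
$$\frac1s\sum_{1/L_0\le|s_k-s|\le L_0}g(s+iy,w_k)\longrightarrow\frac D2\int_{1/L_0\le|x|\le L_0}\big[g(iy,x+iy_0)+g(iy,x-iy_0)\big]\,dx,\tag{6.3}$$
uniformly in $|y|\le y_0$. By (6.1) and (6.2), the right side increases to $\pi D(\ell-y_0)$ as $L_0\to\infty$, again uniformly in $y$. Since $g>0$, this proves (i).

For (ii), use (6.3) at $s+iy=w_k$. It remains to estimate the indices $j\ne k$ omitted there. Those with $j>4k$ satisfy $s_j-s_k\ge s_j/2$, and contribute at most $\sum_jg_0(s_j/2)<\infty$.

For $j\le4k$, put $x_j=|j-k|/(Ds_k)$. Then $\frac23x_j\le|s_j-s_k|\le2x_j$, so an omitted index has $x_j<3/(2L_0)$ or $x_j>L_0/2$. By monotonicity of $g_0$, for large $k$ these indices contribute at most
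$$2Ds_k\Big(\int_0^{3/(2L_0)}+\int_{L_0/2-1}^\infty\Big)g_0(2x/3)\,dx.$$
This is an arbitrarily small multiple of $s_k$ when $L_0$ is large, which proves (ii).

Finally, the sum in (iii) equals $\int_0^L\lfloor Ds^2/2\rfloor\,ds$. ∎
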